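# Decentralized Optimal Control of Connected Automated Vehicles in Comfort-Constrained Turns: The Exact Minimum Headway

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely an endless stream of Connected Automated Vehicles (CAVs) can be scheduled through one turn of a signal-free intersection. Each CAV minimizes its own combination of squared acceleration and jerk while keeping a fixed safe distance from the CAV ahead. The CAVs are equally spaced in time and have a common crossing time and a common exit speed, which exceeds their mean speed in the turn. Their entry speeds are arbitrary, and their entry accelerations are zero if jerk is penalized.

We show that enforcing the safety constraint gains no capacity: a headway can be sustained if and only if some trajectory optimized *without* that constraint is safe behind a copy of itself. This holds under acceleration limits, and also under speed limits if jerk is not penalized. In the absence of limits, we find the minimum headway $h^*$ explicitly. At headway $h^*-\varepsilon$, the best entry speeds serve order $\varepsilon^{-1/2}$ CAVs, while the entry speed that is optimal at $h^*$ serves only order $\log(1/\varepsilon)$. Both leading constants are determined. Again without limits, a modified local problem sustains headways below $h^*$ at the optimal centralized cost.

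## I. Introduction

A signal-free intersection is useful only if it can discharge a long queue safely. In the decentralized framework of [2], CAVs plan one after another, each solving an optimal control problem in which the trajectory of the vehicle ahead is given. Left and right turns were added in [3] and [1]. There, a CAV leaves a *Control Zone* (CZ) and crosses a *Merging Zone* (MZ) in a time prescribed by its turn. It must exit at a common speed $v^f$, and it minimizes a combination of acceleration and jerk, as was done for highway merging in [4].

Work on rear-end safety in this framework has concentrated on one follower and one leader. Entry conditions under which the safety constraint stays inactive are derived in [5]–[7], and constrained arcs are constructed in [1] and [7]. In [8], exit times are adjusted so that unconstrained trajectories are safe. The feasible domain of that method shrinks as traffic grows, and [9] enlarges it with polynomials of higher degree. For a different trajectory objective, sequential planning has been shown to be jointly optimal [10]. To our knowledge, none of these works determines the traffic rate at which the *sequence* of constrained problems remains feasible.

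Turns make this question pressing. Zhang and Cassandras [1] separate two CAVs making the same turn by at least $\delta/v^f$ at the MZ exit, where $\delta$ is the safe distance, and they do not include the rear-end constraint in the MZ problem. However, a CAV slows down inside the turn, so the gap is smallest there. The obvious remedy is to add the constraint and let each follower yield as much as it must. We ask what headway this remedy can sustain.

The contribution of this paper is an exact answer for equally spaced CAVs making the same turn, with $v^f$ above their mean speed and with zero entry acceleration when jerk is penalized.

1. The remedy sustains exactly those headways at which it is unnecessary for a suitable entry speed (Theorem 1). This allows acceleration limits, and speed limits as well when jerk is not penalized.
2. Without limits, the minimum headway solves one scalar equation. It exceeds $\delta/v^f$ and *increases* with $v^f$ (Theorem 2). We obtain sharp asymptotics for the number of CAVs served just below it (Theorems 3 and 4). The latter result exhibits a string instability, in the spirit of [11], that is produced by the safety constraint itself.
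3. Without limits and at a common entry speed, a different local problem attains the centralized optimum (Theorem 5).

The main tool is a single-crossing property of optimal trajectories. It is related to variation diminishing in total positivity [12], but we prove it by an exchange argument that tolerates the limits.

Section II sets up the model, and Section III characterizes the sustainable headways. Section IV computes the minimum headway and studies what happens below it. Section V gives the modified problem, and Section VI evaluates the formulas for the left turn in [1].

## II. The Merging Zone Model

We follow the CAVs that make one particular turn. Its path has length $S$ and is covered in time $\Delta$, so the mean speed is $\bar v=S/\Delta$. CAV $i=1,2,\dots$ enters the MZ at time $(i-1)h$, where $h\in(0,\Delta)$ is the *headway*. Let $p_i(t)$ be its position $t$ seconds after its own entry.

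**Assumption 1.** We have $v^f>\bar v$ and $0<\delta<S$. Every CAV keeps the speed $v^f$ after it leaves the MZ.

Trajectories are accordingly extended to $t>\Delta$ with slope $v^f$, and differences of trajectories are extended by zero.

### A. Admissible Trajectories

The cost of a trajectory is that of [1]:

$$
\mathcal J(p)=\tfrac12a(p,p),\qquad a(p,q)=\int_0^\Delta(\rho_1\ddot p\,\ddot q+\rho_2\dddot p\,\dddot q)\,dt, \tag{1}
$$

where $\rho_1,\rho_2\ge0$ are not both zero. Set $m=3$ if $\rho_2>0$ and $m=2$ otherwise. A trajectory $p\in H^m(0,\Delta)$ is *admissible* if

$$
p(0)=0,\quad p(\Delta)=S,\quad \dot p(\Delta)=v^f,\quad u_{min}\le\ddot p\le u_{max}, \tag{2}
$$

and, in addition,

$$
\ddot p(0)=0\ \text{ if }\rho_2>0,\qquad v_{min}\le\dot p\le v_{max}\ \text{ if }\rho_2=0. \tag{3}
$$

Here $u_{min}<0<u_{max}$, and any of the four limits may be infinite. Zero entry acceleration is what the unconstrained CZ solution of [1] delivers. We assume that admissible trajectories exist. Their entry speeds $\dot p(0)$ form an interval $\mathcal V$.

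On functions with $\varphi(0)=\varphi(\Delta)=\dot\varphi(\Delta)=0$, the form $a$ defines a norm equivalent to that of $H^m$. Hence $\mathcal J$ has a unique minimizer on every nonempty closed convex set of admissible trajectories.

### B. The Decentralized Problem

Given its entry speed $v_i$, CAV $i$ minimizes $\mathcal J$ over the admissible trajectories with $\dot p_i(0)=v_i$. For $i>1$, it does so subject to the *rear-end safety constraint*

$$
p_i(t)\le p_{i-1}(t+h)-\delta,\qquad t\in[0,\Delta]. \tag{4}
$$

CAV $i$ is *served* if its problem and those of all its predecessors are feasible. We do not model the CZ. The entry speeds may instead be chosen arbitrarily, with full knowledge of the stream.

**Definition 1.** A headway $h$ is *sustainable* if some sequence of entry speeds serves every CAV.

**Definition 2.** For $v\in\mathcal V$, the *free trajectory* $P_v$ is the minimizer of $\mathcal J$ with entry speed $v$ when (4) is omitted. It is *self-safe* at headway $h$ if

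$$
\sigma_v(t):=P_v(t+h)-P_v(t)-\delta\ge0,\qquad t\in[0,\Delta].
$$

## III. Feasibility of a Steady Stream

Our first result says that an optimally controlled follower that has fallen behind a free trajectory never gets ahead of it again, whatever its leader does.

**Lemma 1.** *Let $p$ minimize $\mathcal J$ among the admissible trajectories that have a given entry speed and lie below a given function $[0,\Delta]\to(-\infty,\infty]$. If $v\in\mathcal V$ and $p(t_1)\le P_v(t_1)$ for some $t_1\in(0,\Delta)$, then $p\le P_v$ on $[t_1,\infty)$.*

*Proof.* Let $r=p-P_v$, and suppose that $r(t_2)>0$ for some $t_2\in(t_1,\Delta)$. Since $r(0)=r(\Delta)=0$, there are $0<s_1<s_2<s_3<\Delta$ with

$$
\dot r(s_1)\le0,\qquad \dot r(s_2)>0,\qquad \dot r(s_3)<0 .
$$

Also $\dot r(\Delta)=0$. We construct a variation $\varphi\ge0$ with zero boundary data and $\ddot\varphi=\kappa\ddot r$, where $\kappa\ge0$ is a step function.

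**Case 1:** $\rho_2=0$. Let $I_1,I_2$ be the components of $\{\dot r\ne0\}$ containing $s_2,s_3$. The function $\dot r$ vanishes at their endpoints. Let $\kappa$ be a positive constant on each of them and zero elsewhere, chosen so that $\int_0^\Delta\kappa\dot r=0$. Set $\varphi(t)=\int_0^t\kappa\dot r$. Then $\varphi\in H^2$ and $\varphi\ge0$, and both $\varphi$ and $\dot\varphi$ vanish at $0$ and $\Delta$.

**Case 2:** $\rho_2>0$. The continuous function $\ddot r$ is positive somewhere in $(s_1,s_2)$, negative somewhere in $(s_2,s_3)$, and positive somewhere in $(s_3,\Delta)$. Let $I_1,I_2,I_3$ be the corresponding components of $\{\ddot r\ne0\}$. Since $\ddot r(0)=0$, the function $\ddot r$ vanishes at all their endpoints, except possibly at $\Delta$.

Put $M_j=\int_{I_j}\ddot r$ and $z_j=M_j^{-1}\int_{I_j}t\ddot r$, so that $z_1<z_2<z_3$. Let $\kappa$ equal $\kappa_j>0$ on $I_j$ and zero elsewhere, where

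$$
\kappa_1M_1=z_3-z_2,\qquad \kappa_2M_2=z_1-z_3,\qquad \kappa_3M_3=z_2-z_1 .
$$

Then $\int\kappa\ddot r=\int t\kappa\ddot r=0$. The function $\varphi$ with $\ddot\varphi=\kappa\ddot r$ and $\varphi(0)=\dot\varphi(0)=0$ therefore satisfies $\varphi(\Delta)=\dot\varphi(\Delta)=0$. It belongs to $H^3$, with $\ddot\varphi(0)=0$ and $\dddot\varphi=\kappa\dddot r$. It is convex before and after $I_2$, hence nonnegative there. It is concave on $I_2$, hence nonnegative there too.

In both cases, take $0<\epsilon\le1/\max\kappa$. The accelerations of $p-\epsilon\varphi$ and $P_v+\epsilon\varphi$ are pointwise convex combinations of $\ddot p$ and $\ddot P_v$. In Case 1, the same is true of the speeds. Both trajectories are thus admissible with unchanged entry speeds, and $p-\epsilon\varphi$ respects the upper bound. Optimality gives $a(p,\varphi)\le0\le a(P_v,\varphi)$. This contradicts

$$
a(r,\varphi)=\int_0^\Delta\kappa\,(\rho_1\ddot r^{\,2}+\rho_2\dddot r^{\,2})\,dt>0 .\qquad\blacksquare
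$$

We say that a function $V$ has a *peak* if $V(s_2)>\max\{V(s_1),V(s_3)\}$ for some $s_1<s_2<s_3$, and a *valley* if $-V$ has a peak. A continuous function with no peak is first nonincreasing and then nondecreasing, where either phase may be absent.

**Lemma 2.** *(i) No speed profile $\dot P_v$ has both a peak and a valley. (ii) The map $v\mapsto P_v$ is continuous on $\mathcal V$ in the uniform norm. (iii) For some $v_0\in\mathcal V$, the profile $\dot P_{v_0}$ has no valley.*

*Proof.* (i) Suppose that both occur. If $\rho_2=0$, clip a little off the peak and fill an equal area of the valley. This preserves the boundary data and the limits, and it lowers the cost. If $\rho_2>0$, then $\ddot P_v$ takes three alternating signs. The construction in Case 2 gives a variation with zero boundary data and $\ddot\varphi=\kappa\ddot P_v$. For small $\epsilon>0$, the trajectory $P_v-\epsilon\varphi$ is admissible and has lower cost.

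(ii) The function $v\mapsto\mathcal J(P_v)$ is convex on an interval, hence upper semicontinuous. If $v_n\to v$ in $\mathcal V$, then $P_{v_n}$ is bounded in $H^m$. Every weak limit point is admissible, has entry speed $v$, and costs at most $\mathcal J(P_v)$, so it equals $P_v$. Compact embedding gives uniform convergence.

(iii) Let $P_{v_0}$ minimize $\mathcal J$ over all admissible trajectories, and write $u=\ddot P_{v_0}$. If its speed has a valley, then by (i) $u$ is first nonpositive and then nonnegative, and neither part vanishes identically. The boundary conditions give $\int_0^\Delta tu=\Delta v^f-S>0$. Hence some $c\in(0,1)$ makes $\tilde u=c\max\{u,0\}$ satisfy the same identity. Integrating $\tilde u$ backward from $(S,v^f)$ yields a trajectory starting at position $0$, with speeds between $\min\dot P_{v_0}$ and $v^f$. It is admissible and has lower cost, a contradiction. ∎

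We can now characterize the sustainable headways.

**Theorem 1.** *Under Assumption 1 and (2)–(3), a headway $h\in(0,\Delta)$ is sustainable if and only if some free trajectory is self-safe at $h$.*

*Proof.* If $P_v$ is self-safe, let every CAV enter at speed $v$. Each then follows $P_v$.

Conversely, suppose that all CAVs are served but no free trajectory is self-safe. Constraint (4) at $t=\Delta$ gives $\sigma_v(\Delta)=v^fh-\delta\ge0$ for every $v$. Let

$$
\mathcal B=\{(v,t)\in\mathcal V\times[0,\Delta]:\sigma_v(t)<0\}.
$$

We have $\dot\sigma_v(t)=\dot P_v(t+h)-\dot P_v(t)$. If $\dot P_v$ has no peak, then neither has $\sigma_v$, and $\{t:\sigma_v(t)<0\}$ is an interval. If $\dot P_v$ has no valley, then neither has $\sigma_v$. Since $\sigma_v(\Delta)\ge0$, the same set is then an interval containing $0$.

By Lemma 2, $\mathcal B$ is relatively open, its sections are nonempty intervals, and $(v_0,0)\in\mathcal B$. It is therefore connected, and hence path connected. Take a path in $\mathcal B$ from a point with first coordinate $v_1$, the entry speed of CAV 1, to $(v_0,0)$. Along it, $\sigma_v(t)\le-e$ for some $e>0$. Choose points $(\nu_j,s_j)$, $j=1,\dots,n$, on the path with

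$$
\nu_1=v_1,\qquad s_n=0,\qquad \|P_{\nu_{j+1}}-P_{\nu_j}\|_\infty\le e,\qquad |s_{j+1}-s_j|\le h .
$$

We claim that $p_j(s_j+h)\le P_{\nu_j}(s_j+h)$ for every $j\le n$. This is an equality for $j=1$. If it holds for $j$, then (4) gives

$$
p_{j+1}(s_j)\le P_{\nu_j}(s_j+h)-\delta\le P_{\nu_j}(s_j)-e. \tag{5}
$$

All trajectories agree at $0$ and at $\Delta$, so (5) forces $0<s_j<\Delta$. For $j<n$, it also gives $p_{j+1}(s_j)\le P_{\nu_{j+1}}(s_j)$. Lemma 1 extends this inequality to $s_{j+1}+h\ge s_j$, which proves the claim. But (5) for $j=n$ contradicts $s_n=0$. ∎

## IV. The Minimum Headway

From now on, no speed or acceleration limits are imposed, as in the MZ problem of [1]. Thus $\mathcal V=\mathbb R$. Let $N(h)$ be the supremum of the number of CAVs served, taken over all choices of entry speeds.

### A. Analytical Solution

Free trajectories solve $\rho_2P^{(6)}=\rho_1P^{(4)}$. If $\rho_2>0$, they also satisfy the natural boundary condition $\dddot P(\Delta)=0$. By linearity,

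$$
P_v=P_{\bar v}+(v-\bar v)Y,
$$

where $Y$ solves the same equation with $\dot Y(0)=1$ and all other boundary data zero.

We will use the following fact.

**(Z)** If $Q$ is a linear combination of free trajectories and affine functions, and $\ddot Q\not\equiv0$, then $\ddot Q$ has at most one zero in $(0,\Delta)$, counted with multiplicity.

For $\rho_2=0$, this holds because $\ddot Q$ is affine. For $\rho_2>0$, two such zeros and the conditions $\ddot Q(0)=\dddot Q(\Delta)=0$ would give three zeros of $\dddot Q$ by Rolle's theorem. With $k=\sqrt{\rho_1/\rho_2}$, the function $\dddot Q$ lies in the span of $1,e^{kt},e^{-kt}$, or is quadratic if $k=0$. It would therefore vanish identically, and so would $\ddot Q$.

Since $\dot Y(0)=1$, $\int_0^\Delta\dot Y=0$ and $\dot Y(\Delta)=0$, fact (Z) shows that $\dot Y$ first decreases strictly and then increases strictly to zero. Thus, for some $\theta$, we have $\dot Y>0$ on $[0,\theta)$ and $\dot Y<0$ on $(\theta,\Delta)$. In particular, $Y>0$ on $(0,\Delta)$. For each $h\in(0,\Delta)$ there is a unique $\tau=\tau(h)\in(0,\Delta-h)$ with

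$$
Y(\tau+h)=Y(\tau). \tag{6}
$$

We call $[\tau,\tau+h]$ the *neutral window*. These windows contain $\theta$ in their interiors, are nested, and depend continuously on $h$. The distance covered during the neutral window,

$$
\Phi(h)=P_v(\tau+h)-P_v(\tau), \tag{7}
$$

does not depend on $v$. Since $\dot Y(\tau)>0>\dot Y(\tau+h)$, there is a unique entry speed $v(h)$ for which the speeds at the two ends of the window agree. Denote their common value by $v_b$.

**Lemma 3.** *We have $\Phi(h)<\bar vh$. The trajectory $P=P_{v(h)}$ satisfies $\ddot P(\tau)<0<\ddot P(\tau+h)$. Its speed is below $v_b$ inside the neutral window and above $v_b$ outside it.*

*Proof.* Choose $v$ with $P_v(\tau)=\bar v\tau$. The function $Q(t)=P_v(t)-\bar vt$ vanishes at $0,\tau,\Delta$, and $\dot Q(\Delta)>0$. By (Z), it has no further zero in $[0,\Delta]$. Hence $\Phi(h)-\bar vh=Q(\tau+h)<0$.

The acceleration $\ddot P$ is not identically zero, because $v^f\neq\bar v$. It has a zero inside the window, and by (Z) this zero is simple and is the only one in $(0,\Delta)$. If $\ddot P$ changed from positive to negative there, the speed inside the window would exceed the speed on the rest of $[0,\Delta]$. This would give $\Phi(h)>\bar vh$. So $\ddot P$ changes from negative to positive, and the remaining claims follow. ∎

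**Lemma 4.** *(i) For $p$ as in Lemma 1 and $t\in(0,\Delta)$, let $R_p(t)$ be the entry speed of the free trajectory through $(t,p(t))$. Then $R_p$ is nonincreasing.*

*(ii) Suppose that $n$ CAVs are served, and let $K=\lceil\Delta/h\rceil$. Then $|p_i|\le C_0$ on $[0,\Delta]$ for $K<i\le n-K$. The constant $C_0$ is independent of $n$ and of the entry speeds, and is locally bounded in $h$.*

*Proof.* Part (i) follows from Lemma 1 and $Y>0$.

For (ii), fix $t\in(0,\Delta)$. Let $j\le K$ be the first integer with $t+jh\ge\Delta$. Iterating (4) gives $p_i(t)\le p_{i-j}(t+jh)\le S+v^fh$.

Next choose $0\le j<K$ with $t'=t-jh\in(0,h]$, so that $p_i(t)\ge p_{i+j}(t')$. Since CAV $i+j+1$ is served, $p_{i+j}(h)\ge\delta$. Define $\nu$ by $P_\nu(h)=\delta$. Part (i) gives $p_{i+j}(t')\ge P_\nu(t')$, which is the required lower bound. ∎

**Theorem 2.** *In the absence of limits, the equation $\Phi(h^*)=\delta$ has a unique solution in $(0,\Delta)$. It exceeds $\delta/\bar v$ and increases strictly with $v^f$. Moreover:*

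*(i) If all CAVs enter at the speed $v^*=v(h^*)>0$ and all headways, equal or not, are at least $h^*$, then every CAV is served and follows $P_{v^*}$.*

*(ii) If $h<h^*$, then $N(h)<\infty$.*

*Proof.* By Lemma 3, enlarging a neutral window raises the mean speed of $P_{v(h)}$ over it. Hence $\Phi(h)/h$ is strictly increasing. Since $\Phi$ is continuous with $\Phi(0^+)=0$ and $\Phi(\Delta^-)=S$, the solution $h^*$ exists and is unique, and $\Phi(h)-\delta$ has the sign of $h-h^*$.

By linearity, $\bar vh-\Phi(h)$ equals $v^f-\bar v$ times a function of $h$ that does not involve $v^f$. This function is positive by Lemma 3. Both stated properties of $h^*$ follow.

(i) Apply Lemma 3 at $h^*$, with $P=P_{v^*}$. It gives $v^*>v_b>\delta/h^*$. The integral of $\dot P-v_b$ over any interval is at least its integral over the neutral window. Thus, for $t\ge0$ and $h\ge h^*$,

$$
P(t+h)-P(t)\ge\delta+v_b(h-h^*)\ge\delta .
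$$

(ii) With $\tau=\tau(h)$, Lemma 4(i) and (7) give $p_i(\tau+h)\le p_i(\tau)+\Phi(h)$. By (4),

$$
p_{i+1}(\tau)\le p_i(\tau)-\big(\delta-\Phi(h)\big).
$$

Lemma 4(ii) now yields $N(h)\le2K+1+2C_0/(\delta-\Phi(h))$. ∎

**Remark 1.** If $\rho_2=0$, then $Y(t)=t(1-t/\Delta)^2$, and (6)–(7) give

$$
\Phi(h)=h\left[\bar v-\frac{v^f-\bar v}{3}\left(\sqrt{4-3h^2/\Delta^2}-1\right)\right]. \tag{8}
$$

As $h\to0$, the neutral window shrinks to $\Delta/3$, the interior node of the two-point Radau quadrature rule. For $v^f<4\bar v$ and $\delta\to0$, the ratio of $h^*$ to $\delta/\bar v$ tends to $3\bar v/(4\bar v-v^f)$, which can be arbitrarily large.

### B. Below the Minimum Headway: Best Entry Speeds

In the rest of the paper, $P=P_{v^*}$, $\tau=\tau(h^*)$, and $v_b=\dot P(\tau)$. We write $\varepsilon=h^*-h$ and define

$$
b=\ddot P(\tau+h^*)-\ddot P(\tau)>0,\qquad d=\dot Y(\tau)-\dot Y(\tau+h^*)>0 .
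$$

Let $\sigma(t)=P(t+h)-P(t)-\delta$. When $\varepsilon=0$, Lemma 3 shows that $\sigma\ge0$, that $\tau$ is its only zero, and that $\ddot\sigma(\tau)=b$. Also $\partial_h\sigma(\tau)=v_b$ at $h=h^*$.

**Theorem 3.** *In the absence of limits, as $h\uparrow h^*$,*

$$
N(h)\sim\frac{\pi Y(\tau)}{d}\sqrt{\frac{2b}{v_b\,(h^*-h)}} . \tag{9}
$$

*The same asymptotic number is attained by streams in which every CAV follows a free trajectory.*

*Proof.* Fix a compact interval $I$ with $\tau$ in its interior such that $0<t<\theta<t+h<\Delta$ for $t\in I$ and small $\varepsilon$. Put $\alpha_i=R_{p_i}(\theta)-v^*$. For $t\in I$, Lemma 4(i) and (4) give

$$
P(t)+\alpha_{i+1}Y(t)\le p_{i+1}(t)\le p_i(t+h)-\delta\le P(t+h)+\alpha_iY(t+h)-\delta .
$$

Consequently,

$$
\alpha_{i+1}\le\alpha_i-g(\alpha_i),\qquad g(\alpha)=\max_{t\in I}\frac{-\sigma(t)-\alpha\,[Y(t+h)-Y(t)]}{Y(t)} . \tag{10}
$$

The function $g$ is convex. At $\alpha=\varepsilon=0$, the maximum is attained only at $\tau$ and is nondegenerate. For small $(\alpha,\varepsilon)$, the maximizer is therefore $\tau+s$ with $s=O(|\alpha|+\varepsilon)$. The leading part of the numerator is $v_b\varepsilon+\alpha ds-bs^2/2$. It follows that

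$$
g(\alpha)=q(\alpha)+O(|\alpha|^3+\varepsilon|\alpha|+\varepsilon^2),\qquad q(\alpha)=A\varepsilon+B\alpha^2, \tag{11}
$$

where $A=v_b/Y(\tau)$ and $B=d^2/(2bY(\tau))$.

Fix a small $\eta>0$ and let $0<\varepsilon\le\eta^3$. On $[-\eta,\eta]$, we have $g=(1+O(\eta))q$. By convexity, $g\ge B\eta^2/2$ outside this interval. Hence $\alpha_i$ is decreasing. By Lemma 4(ii), the number of indices with $|\alpha_i|>\eta$ is $O(\eta^{-2})$, uniformly in $\varepsilon$.

To count the other indices, let $\Psi(\alpha)=\int_0^\alpha dx/q(x)$. The range of $\Psi$ has length $\pi/\sqrt{AB\varepsilon}$. For $|\alpha|\le\eta$, we have $|q'|=O(\eta)$ on $[\alpha-g(\alpha),\alpha]$, so $q=(1+O(\eta))q(\alpha)$ there. Therefore

$$
\Psi(\alpha)-\Psi(\alpha-g(\alpha))=1+O(\eta). \tag{12}
$$

Together with (10), this gives $N(h)\le(1+O(\eta))\pi/\sqrt{AB\varepsilon}+O(\eta^{-2})$.

For the lower bound, set $\alpha_1=\eta$ and $\alpha_{i+1}=\alpha_i-g(\alpha_i)$ as long as $\alpha_i\ge-\eta$. The free trajectories $P+\alpha_iY$ satisfy (4) on $I$ by the definition of $g$. They satisfy it outside $I$ because $\sigma$ is bounded below by a positive constant there and $|\alpha_i|\le2\eta$. They are thus the optimal trajectories for the entry speeds $v^*+\alpha_i$.

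By (12), their number is at least $(1-O(\eta))(\Psi(\eta)-\Psi(-\eta))$. As $\varepsilon\to0$, the last factor is asymptotic to $\pi/\sqrt{AB\varepsilon}$. Letting $\varepsilon\to0$ and then $\eta\to0$ proves (9). ∎

The count in (12) is the usual one for passage through a tangent bifurcation [13]. The role of Lemma 1 is to show that constrained trajectories cannot do better than this scalar recursion.

**Remark 2.** The bound (10) also holds at $h=h^*$, where $g(\alpha)>0$ for all $\alpha\ne0$. A CAV with $v_i<v^*$ has $\alpha_i\le R_{p_i}(0^+)-v^*=v_i-v^*<0$. By Lemma 4(ii), this single slow entry makes some later problem infeasible, whatever the later entry speeds are.

### C. Below the Minimum Headway: A Common Entry Speed

Suppose now that every CAV enters at $v^*$, so that only the safety constraint distinguishes one trajectory from the next. Let $H_0\subset H^m$ consist of the functions with $\varphi=\dot\varphi=0$ at both ends and, if $\rho_2>0$, with $\ddot\varphi(0)=0$. Define the Green function $G(\cdot,s)\in H_0$ by $a(G(\cdot,s),\varphi)=\varphi(s)$ for all $\varphi\in H_0$, and set

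$$
\Lambda=\frac{G(\tau+h^*,\tau)}{G(\tau,\tau)} .
$$

**Theorem 4.** *In the absence of limits, $\Lambda>1$. If every CAV enters at $v^*$, then, as $h\uparrow h^*$, the number of CAVs served is*

$$
\frac{\log\big(1/(h^*-h)\big)}{\log\Lambda}+O(1).
$$

The proof is in the Appendix. Each follower yields where its gap is smallest, but the resulting lag is larger by a factor of about $\Lambda$ one headway later. That larger lag is what the next follower must absorb.

## V. Recovering the Centralized Optimum

The loss of capacity can be avoided without central planning. Fix a common entry speed $v$. Let $\mathcal K$ be the set of admissible trajectories with $\dot p(0)=v$ that are safe behind a copy of themselves:

$$
p(t+h)-p(t)\ge\delta,\qquad t\in[0,\Delta]. \tag{13}
$$

Each CAV can minimize $\mathcal J$ over $\mathcal K$ on board, since this convex problem involves no other trajectory.

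**Theorem 5.** *In the absence of limits, suppose that $\min\{v,\bar v\}>\delta/h$. Then $\mathcal J$ has a minimizer $\hat p$ on $\mathcal K$, and the stream $p_i=\hat p$ satisfies (4). Every infinite sequence of admissible trajectories with entry speed $v$ that satisfies (4) obeys*

$$
\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\mathcal J(p_i)\ge\mathcal J(\hat p).
$$

*If $v=v^*$, then $\mathcal J(\hat p)-\mathcal J(P)=O((h^*-h)^2)$ as $h\uparrow h^*$.*

*Proof.* There is a smooth speed profile above $\delta/h$ with mean $\bar v$ and the required boundary values. So $\mathcal K$ is nonempty and $\hat p$ exists. Constraint (4) for the constant stream is (13).

Suppose that the lower limit is finite, and pass to a subsequence attaining it. Along it, $\mathcal J(p_n)=O(n)$, so $\|p_n\|_\infty=O(\sqrt n)$ on $[0,\Delta+h]$. Summing (4), the averages $\bar p_n=\frac1n\sum_{i\le n}p_i$ satisfy

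$$
\bar p_n(t+h)-\bar p_n(t)\ge\frac{n-1}{n}\,\delta+\frac{p_n(t+h)-p_1(t)}{n}.
$$

They are bounded in $H^m$, and every weak limit point lies in $\mathcal K$. Convexity and weak lower semicontinuity of $\mathcal J$ give the stated bound.

Finally, choose $\varphi\in H_0$ with $\varphi(\tau+h^*)-\varphi(\tau)=1$. We have $\sigma\ge-O(\varepsilon)$, and $\sigma$ is bounded below by a positive constant outside any fixed neighborhood of $\tau$. Hence $P+C\varepsilon\varphi\in\mathcal K$ for a large constant $C$ and all small $\varepsilon$. Since $a(P,\varphi)=0$, its cost is $\mathcal J(P)+O(\varepsilon^2)$. ∎

With $v=\bar v$, this rule serves an endless stream at every headway above $\delta/\bar v$, including the whole range $(\delta/\bar v,h^*)$ in which the sequential scheme fails.

## VI. Numerical Examples

We evaluate the formulas for the left turn in [1], where $S=\frac38\pi\cdot30$ m, $\Delta=5$ s and $\delta=10$ m. For the energy cost ($\rho_2=0$), we use (8). For the jerk cost ($\rho_1=0$), with $x=t/\Delta$,

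$$
Y=\Delta\,x(1-x)^2\left(1+2x-\tfrac53x^2\right),\qquad P_{\bar v}=\bar vt-(v^f-\bar v)\Delta\,x^3(1-x)(2-x).
$$

**Table I. Headways for the left turn, in seconds.**

| $v^f$ (m/s) | Exit rule $\delta/v^f$ | Bound $\delta/\bar v$ in Theorem 5 | $h^*$, jerk | $h^*$, energy |
|---|---|---|---|---|
| 10 | 1.00 | 1.41 | 1.60 | 1.62 |
| 15 | 0.67 | 1.41 | 2.03 | 2.09 |

Raising the exit speed shortens the headway allowed by the exit rule but lengthens the headway that can be sustained.

Consider the jerk cost with $v^f=10$ m/s. Two CAVs that follow the same free trajectory one second apart come within $\Phi(1)\approx6.2$ m of each other, for every entry speed. At the minimum headway, $v^*\approx6.73$ m/s and the neutral window is approximately $[1.10,2.70]$ s. Theorem 3 gives $N(h)\sim1.7/\sqrt{h^*-h}$, with headways in seconds. In Theorem 4, $\Lambda\approx2.27$, so a small safety correction more than doubles from one CAV to the next.

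## VII. Conclusions and Future Work

For equally spaced CAVs making one turn under Assumption 1 and (2)–(3), sequential enforcement of the rear-end constraint sustains no headway that free trajectories could not sustain already. Without limits, we have found the minimum headway and the rate of breakdown below it, and we have shown that constraint (13) recovers the centralized optimum.

Three questions remain open. Our impossibility results concern equal headways, so they do not bound the average throughput of irregular schedules. We have not proved Lemma 1 when speed limits and a jerk penalty are both present. Finally, speed-dependent safe distances and streams that mix several turns are not covered.

## Appendix: Proof of Theorem 4

**Step 1: $\Lambda>1$.** For $y\in H_0$, we have $\mathcal J(P-y)=\mathcal J(P)+\frac12a(y,y)$. Hence $P-G(\cdot,\tau)$ is optimal, at entry speed $v^*$, under the single bound $p(\tau)\le P(\tau)-G(\tau,\tau)$. By Lemma 4(i), $G(\cdot,\tau)/Y$ is nondecreasing. With (6), this gives $\Lambda\ge1$.

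If $\Lambda=1$, then $D=G(\cdot,\tau)-cY$ vanishes on $[\tau,\tau+h^*]$ for some $c>0$. The function $D$ is of class $C^{2m-2}$ and solves the Euler–Lagrange equation on $(0,\tau)$. There, with $z=\tau-t$, it must be a multiple of

$$
\sinh kz-kz-(kz)^3/6,\qquad z^5,\qquad\text{or}\qquad z^3,
$$

according as $\rho_1\rho_2>0$, $\rho_1=0$, or $\rho_2=0$. None of these vanishes for $z>0$. Since $D(0)=0$, we get $D=0$ on $[0,\tau]$, contradicting $\dot D(0)=-c$.

**Step 2: Small corrections.** Below, $c$ and $C$ are positive constants independent of $i$ and of small $\varepsilon>0$. Put $y_i=P-p_i$ and $x_i=y_i(\tau)$. Then $y_1=0$, and $y_{i+1}$ is the element of $H_0$ of least $a$-norm satisfying

$$
y_{i+1}(t)\ge y_i(t+h)-\sigma(t),\qquad t\in[0,\Delta]. \tag{14}
$$

The properties of $\sigma$ in Section IV-B give

$$
\sigma(t)\ge c(t-\tau)^2-C\varepsilon,\qquad \sigma(\tau)\le-c\varepsilon. \tag{15}
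$$

Suppose that $\beta=\varepsilon+\|y_i\|_\infty$ is small. Fix $\varphi_0\in H_0$ with $\varphi_0\ge0$ everywhere and $\varphi_0\ge1$ on the interval $I$ from the proof of Theorem 3. By (15), $C\beta\varphi_0$ satisfies (14). Thus CAV $i+1$ is served and $\|y_{i+1}\|_\infty\le C\beta$. By (15) again, equality in (14) can hold only within $C\sqrt\beta$ of $\tau$.

The functional $a(y_{i+1},\cdot)$ is nonnegative on nonnegative variations, and it vanishes on variations that are zero near this contact set. Hence $y_{i+1}=\int G(\cdot,s)\,d\mu(s)$ for a nonnegative measure $\mu$ on the contact set. Since $G$ is Lipschitz and $G(\tau,\tau)>0$,

$$
y_{i+1}(t)=x_{i+1}\left[\frac{G(t,\tau)}{G(\tau,\tau)}+O(\sqrt\beta)\right] \tag{16}
$$

uniformly in $t$. In particular, $\|y_{i+1}\|_\infty\le Cx_{i+1}$.

Fix a small $\eta>0$, and assume inductively that $0=x_1\le\dots\le x_i\le\eta$. Apply (16) to $y_i$ and $y_{i+1}$. Evaluating (14) at $\tau$ gives the lower bound below. It shows that $y_{i+1}\neq0$, so a contact point exists, and evaluating (14) there gives the upper bound:

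$$
(\Lambda-C\sqrt{\varepsilon+x_i})\,x_i+c\varepsilon\le x_{i+1}\le(\Lambda+C\sqrt{\varepsilon+x_i})\,x_i+C\varepsilon. \tag{17}
$$

For small $\eta$ and $\varepsilon$, this yields $x_{i+1}\ge\lambda x_i$ with $\lambda=(1+\Lambda)/2>1$, which continues the induction. It also gives $c\varepsilon\le x_2\le C\varepsilon$.

Let $\ell$ be the first index with $x_\ell>\eta$. The first $\ell$ CAVs are served, and $x_\ell\le C\eta$. For $2\le i<\ell$, (17) gives

$$
\log(x_{i+1}/x_i)=\log\Lambda+O(\sqrt{x_i}+\varepsilon/x_i).
$$

Since $c\varepsilon\lambda^{i-2}\le x_i\le\eta\lambda^{-(\ell-1-i)}$, the error terms have a bounded sum. Therefore $\ell\log\Lambda=\log(1/\varepsilon)+O(1)$.

**Step 3: Breakdown.** Since $\tau<\theta$, Lemma 4(i) gives

$$
\alpha_\ell\le R_{p_\ell}(\tau)-v^*=-x_\ell/Y(\tau)<-\eta/Y(\tau).
$$

By (10), (11) and the convexity of $g$, each later $\alpha_i$ is smaller than its predecessor by a positive amount independent of $\varepsilon$. Lemma 4(ii) then allows only $O(1)$ further CAVs to be served. ∎

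## References

[1] Y. Zhang and C. G. Cassandras, "Decentralized optimal control of connected automated vehicles at signal-free intersections including comfort-constrained turns and safety guarantees," arXiv:1903.04600, 2019.

[2] A. A. Malikopoulos, C. G. Cassandras, and Y. J. Zhang, "A decentralized energy-optimal control framework for connected automated vehicles at signal-free intersections," *Automatica*, vol. 93, 2018.

[3] Y. Zhang, A. A. Malikopoulos, and C. G. Cassandras, "Decentralized optimal control for connected automated vehicles at intersections including left and right turns," in *Proc. IEEE Conf. on Decision and Control*, 2017.

[4] I. A. Ntousakis, I. K. Nikolos, and M. Papageorgiou, "Optimal vehicle trajectory planning in the context of cooperative merging on highways," *Transportation Research Part C*, vol. 71, 2016.

[5] Y. Zhang, C. G. Cassandras, and A. A. Malikopoulos, "Optimal control of connected automated vehicles at urban traffic intersections: A feasibility enforcement analysis," arXiv:1608.04311, 2016.

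[6] A. A. Malikopoulos, S. Hong, B. B. Park, J. Lee, and S. Ryu, "Optimal control for speed harmonization of automated vehicles," arXiv:1611.04647, 2016.

[7] W. Xiao and C. G. Cassandras, "Decentralized optimal merging control for connected and automated vehicles with safety constraint guarantees," *Automatica*, vol. 123, 109333, 2021.

[8] A. A. Malikopoulos, L. E. Beaver, and I. V. Chremos, "Optimal time trajectory and coordination for connected and automated vehicles," *Automatica*, vol. 125, 109469, 2021.

[9] F. N. Tzortzoglou, L. E. Beaver, and A. A. Malikopoulos, "A feasibility analysis at signal-free intersections," arXiv:2403.05739, 2024.

[10] P. C. Joshi, M. A. A. Boon, and S. C. Borst, "Trajectories and platoon-forming algorithm for intersections with heterogeneous autonomous traffic," arXiv:2311.07435, 2023.

[11] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Transactions on Automatic Control*, vol. 41, no. 3, 1996.

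[12] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[13] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Communications in Mathematical Physics*, vol. 74, 1980.
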